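# PAC-Bayesian Stochastic Pruning: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian guarantee for stochastic model selection can be much better than the guarantee for selecting a single model. Mixtures of decision trees were suggested as a place where this might happen. This paper determines when it does. For binary trees with the standard prior, a single pruning always matches the stochastic guarantee to within a factor of 5.3 in the complexity penalty, however large the entropy of the posterior. For $b$-ary trees whose prior splits each node with probability $p$, the advantage of stochastic selection is bounded if $bp^2<1$, logarithmic in the sample size if $bp^2=1$, and polynomial if $bp^2>1$. This follows from a formula that gives the advantage, up to constant factors, for every tree and all split probabilities bounded away from one.

**Keywords:** PAC-Bayesian Learning, Stochastic Model Selection, Decision Trees, Pruning, Branching Processes.

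## 1 INTRODUCTION

A learning algorithm can use a prior on models in two ways. It can select one model and pay for its description length. It can also predict with a model drawn from a posterior and pay for the divergence of the posterior from the prior. McAllester [16] gives a distribution-free guarantee for each.

Let $P$ be a prior on a finite concept class with losses in $[0,1]$. Write $l(c)$ for the expected loss of a concept and $\hat l(c)$ for its average loss on a sample $S$ of $m$ independent instances. For a posterior $Q$, write $l(Q)$ and $\hat l(Q)$ for the averages of these quantities over $c\sim Q$. With $\forall^\delta S$ meaning "with probability at least $1-\delta$ over the sample", the two guarantees are the following.

$$\forall^\delta S\ \ \forall c\quad l(c)\le \hat l(c)+\sqrt{\frac{\ln\frac1{P(c)}+\ln\frac1\delta}{2m}}\tag{1}$$

$$\forall^\delta S\ \ \forall Q\quad l(Q)\le \hat l(Q)+\sqrt{\frac{D(Q\|P)+\ln\frac1\delta+\ln m+2}{2m-1}}\tag{2}$$

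The average description length under $Q$ is the Kullback-Leibler divergence $D(Q\|P)$ plus the entropy of $Q$. So (2) refunds the entropy of the posterior. It is suggested in [16] that this refund might matter for mixtures of the prunings of a decision tree. Smoothed language models, which are mixtures of the prunings of a suffix tree, are another motivating example there. We ask how much the refund is worth in these classes.

The refund itself can be large. Take a complete binary tree of depth $n$, and let the prior toss a fair coin at each node to decide whether to split it. Condition this prior on splitting every node in the top $h$ levels. The resulting posterior has divergence $(2^h-1)\ln2$ and entropy $2^h(n-h)\ln 2$. The ratio of entropy to divergence is unbounded.

However, (1) is free to select a pruning that is not typical of the posterior. The loss of a posterior depends only on the probability with which it splits each node. In a $b$-ary tree with split probability $p$, a draw from the prior reaches $(bp)^j$ nodes at depth $j$ on average. We obtain the same loss by reaching all $b^j$ nodes with probability $p^j$ and none of them otherwise. Under a square root penalty this costs about $p^jb^{j/2}$, which is summable over $j$ exactly when $bp^2<1$.

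We prove that this calculation gives the correct threshold for all posteriors and all samples. In particular, the gain for binary decision trees under the fair coin prior is only a constant factor, while the gain for trees with high branching, such as suffix trees over a large vocabulary, can be polynomial. Section 2 states the results, section 3 discusses earlier work, and sections 4 to 6 contain the proofs.

## 2 Summary of the Main Results

Fix a finite rooted tree with a nonempty set $V$ of internal nodes, each having at least two children. Every instance follows a path from the root to a leaf. Every node carries a predictor, fixed before the sample is drawn, with losses in $[0,1]$. A *pruning* is a set $T\subseteq V$ that contains all ancestors of its members. The members of $T$ are the nodes that are split. The pruning predicts with the first node on the path of the instance that is not in $T$.

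Let $\partial T$ consist of the nodes of $V\setminus T$ that are the root or have their parent in $T$. A *branching prior* with split probabilities $p_v$ is the following distribution on prunings.

$$P(T)=\prod_{v\in T}p_v\prod_{v\in\partial T}(1-p_v)$$

The *standard prior* has $p_v=1/2$ for all $v$. We write $L(T)$ for $\ln(1/P(T))$. Throughout we fix $0<\delta\le1/8$ and let $K=\ln\frac1\delta+\ln m+2$. The penalties in (1) and (2) are the following.

$$\sigma(T)=\sqrt{\frac{L(T)+\ln\frac1\delta}{2m}}\qquad\qquad \tau(Q)=\sqrt{\frac{D(Q\|P)+K}{2m-1}}$$

The stochastic guarantee is $B(Q)=\hat l(Q)+\tau(Q)$. The best deterministic guarantee, allowing for the trivial bound of one, is

$$B_1^*=\min\Big(1,\ \min_T\ [\hat l(T)+\sigma(T)]\Big).$$

Define the *advantage* $G$ of stochastic selection to be the least number such that the following holds for all node predictors, all samples of size $m$, and all posteriors $Q$.

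$$B_1^*\le \hat l(Q)+G\,\tau(Q)\tag{3}$$

The advantage depends on the tree, the prior, $m$ and $\delta$. Our first result bounds it for binary trees.

**Theorem 1** *For every binary tree with the standard prior, and every sample size, we have $G\le\sqrt{28}<5.3$. The constant cannot be replaced by any number less than $1+\sqrt2$.*

A pruning that achieves this bound can be read off the posterior. For $0\le\theta<1$, the *level set* $T_\theta$ of $Q$ is the set of nodes that $Q$ splits with probability greater than $\theta$. One of the level sets always works. Their average penalty is the following.

$$\Lambda(Q)=\int_0^1\min(1,\sigma(T_\theta))\,d\theta$$

Section 4 also extends the upper bound to trees whose tests and labels are learned, and to the relative entropy forms of (1) and (2).

Our second result determines the advantage in general. For a pruning $A$, let $P_A$ be the prior conditioned on splitting every node of $A$. These simple posteriors turn out to be nearly extremal. We write $x\asymp y$ when $x/y$ lies between two positive constants.

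**Theorem 2** *For every tree and every branching prior with $0<p_v\le\bar p<1$ we have the following, with constants depending only on $\bar p$.*

$$1+G\ \asymp\ 1+H\qquad\text{where}\qquad H=\max_A\frac{\Lambda(P_A)}{\tau(P_A)}$$

*The advantage also appears in true error rates. Let $A$ attain the maximum, and let $T^*$ and $Q^*$ minimize the right hand sides of (1) and (2). There is a two-class problem with a constant label at each node for which the following holds, where $c,C>0$ depend only on $\bar p$.*

$$\forall^{4\delta}S\qquad l(T^*)-l(Q^*)\ \ge\ (cH-C)\,\tau(P_A)$$

The constants do not depend on the size, depth or degrees of the tree. For example, the suffix tree of a trigram model over $b$ words has $b+1$ internal nodes. For that tree with the standard prior, theorem 2 gives $1+G\asymp1+\sqrt{\min(m,b)/K}$.

For deep regular trees we obtain the threshold.

**Theorem 3** *Let $m\ge K$. Consider a complete $b$-ary tree of depth at least $1+\log_bm$ with every split probability equal to $p\in(0,1)$. Then*

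$$1+G\ \asymp\ \sum_{j=0}^{d}(p\sqrt b)^j\qquad\text{where}\qquad d=\lfloor\log_b(m/K)\rfloor .$$

*The constants depend only on $b$ and on a lower bound for $\min(p,1-p)$. The lower bound on $G$ remains true if (1) uses any other branching prior, with arbitrary split probabilities at the individual nodes.*

For fixed $b$ and $p$ and large $m$ this gives the following.

$$1+G\ \asymp\ \begin{cases}1& bp^2<1\\ \ln m& bp^2=1\\ (m/\ln m)^{\frac12\log_b(bp^2)}& bp^2>1\end{cases}$$

Under the standard prior the advantage is bounded for $b=2$ and $b=3$, logarithmic for $b=4$, and polynomial for $b\ge5$. In the range $1/b<p<1/\sqrt b$ the entropy of the prior grows exponentially with depth, and yet the advantage is bounded.

Finally we give the threshold for irregular trees. For a pruning $A$, let $A^0=A$ and $A^{j+1}=A^j\cup\partial A^j$. For an infinite tree of bounded degree, let $\rho_j$ be the supremum of $|A^j|/|A|$ over finite nonempty prunings. Since $\rho_{i+j}\le\rho_i\rho_j$, the limit $\rho=\lim_j\rho_j^{1/j}$ exists. For the $b$-ary tree it equals $b$.

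**Theorem 4** *Consider an infinite tree of bounded degree whose internal nodes have at least two children, with every split probability equal to $p\in(0,1)$. The advantage is bounded over all sample sizes and all truncations of the tree to finite depth if and only if $\rho p^2<1$.*

## 3 Related Work

Mixtures of prunings were developed for classification by Buntine [3], Oliver and Hand [17], and Helmbold and Schapire [9]. They were developed for sequences by Willems, Shtarkov and Tjalkens [24] and by Pereira and Singer [18]. The guarantees in this literature say that the mixture does nearly as well as the best pruning. Our question goes in the opposite direction.

The immediate way to compare (1) with (2) is to apply (1) to a draw from $Q$. This adds the entropy of $Q$ to the complexity term, so it gives no constant bound even in the setting of theorem 1. Blanchard and Fleuret [2] and Catoni [4] remove the entropy for a single draw, but the draw must still be random. Random coding [8] gives a draw a short description relative to a list of concepts sampled from the prior in advance. Such a code is not a branching prior, and our lower bounds do not apply to it. Picard-Weibel et al. [19] show that optimized PAC-Bayesian bounds depend only on the distribution of the empirical loss under the prior. Our results concern the constraints that a tree imposes on that distribution.

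Guarantees for deterministic pruning are given in [11, 15, 22, 13]. Several of these use penalties adapted to the distribution of instances in the tree. Scott [21] studies the minimization of square root penalties over prunings. Jakaite and Schetinin [10] recently evaluated McAllester's bound for particular priors on tree size. I know of no earlier work that determines the ratio in (3) for trees or identifies its threshold.

Several of our tools are classical. The integral over level sets is the Lovász extension [14], and lemma 3 is the greedy construction of Edmonds [6]. Bach [1] uses both to obtain convex relaxations of structured penalties. The reduction to the posteriors $P_A$ is in the spirit of the testing conditions of harmonic analysis [20]. The last step in the proof of theorem 4 is an argument of Datko [5]. The condition $bp^2=1$ has the form of the Kesten-Stigum threshold [12, 7], although we use no result from that theory. The main new ingredient is lemma 4, which dominates an arbitrary posterior by conditioned priors.

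## 4 Proof of Theorem 1

Call a function of prunings *additive* if it has the form $\gamma_0+\sum_{v\in T}\gamma_v$. Telescoping along the path of an instance shows that the loss is additive. Hence so is $\hat l$.

Given a posterior $Q$, let $u_v=Q(v\in T)$. Let $r_v$ be the value of $u$ at the parent of $v$, with $r_v=1$ at the root. Let $s_v=u_v/r_v$, with $s_v=p_v$ when $r_v=0$. We write $\mathrm{kl}(s\|p)$ for the divergence between coins with biases $s$ and $p$.

**Lemma 1** $\ D(Q\|P)\ge\sum_{v\in V}r_v\,\mathrm{kl}(s_v\|p_v)$.

**Proof:** Let $\tilde Q$ be the branching distribution with split probabilities $s_v$. Since $Q(v\in T)=r_vs_v$ and $Q(v\in\partial T)=r_v(1-s_v)$, the sum in the lemma equals $E_{T\sim Q}\ln(\tilde Q(T)/P(T))$. This is $D(Q\|P)-D(Q\|\tilde Q)$. □

**Lemma 2** $\ B_1^*\le\hat l(Q)+\Lambda(Q)$.

**Proof:** The values $u_v$ do not increase along a path, so each $T_\theta$ is a pruning. For uniform $\theta$, the node $v$ belongs to $T_\theta$ with probability $u_v$. Additivity gives $\int_0^1\hat l(T_\theta)\,d\theta=\hat l(Q)$. Now integrate $B_1^*\le\hat l(T_\theta)+\min(1,\sigma(T_\theta))$. □

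To prove the upper bound in theorem 1 we start with the following inequalities for $s\in[0,1]$.

$$\tfrac25s^{3/2}\ \le\ \tfrac4{25}s+\tfrac14s^2\ \le\ \tfrac16+2(s-\tfrac12)^2\ \le\ \tfrac16+\mathrm{kl}(s\|\tfrac12)$$

The first is the inequality of arithmetic and geometric means. The second holds because $\frac74s^2-\frac{54}{25}s+\frac23$ has negative discriminant. The third is Pinsker's inequality. Take $s=s_v$, multiply by $r_v^{3/2}$, and use $r_v^{3/2}\le r_v$ in the last term.

$$\tfrac25u_v^{3/2}\le\tfrac16r_v^{3/2}+r_v\,\mathrm{kl}(s_v\|\tfrac12)$$

In a binary tree, $\sum_vr_v^{3/2}\le1+2\sum_vu_v^{3/2}$. Summing over $v$ and applying lemma 1 therefore gives

$$\sum_vu_v^{3/2}\le15\,D(Q\|P)+\tfrac52.\tag{4}$$

Let $\phi(\theta)=\frac32\sqrt\theta$. Integrating over $[0,1]$, we have $\int\phi=1$, $\int1/\phi=\frac43$, and $\int\phi(\theta)|T_\theta|\,d\theta=\sum_vu_v^{3/2}$. Also $L(T)\le(2|T|+1)\ln2$. The Cauchy-Schwarz inequality and (4) now give the following.

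$$\begin{aligned}
2m\Big(\int_0^1\sigma(T_\theta)\,d\theta\Big)^2&\le\frac43\int_0^1\phi(\theta)\Big(L(T_\theta)+\ln\frac1\delta\Big)d\theta\\
&\le\frac43\Big((30\,D(Q\|P)+6)\ln2+\ln\frac1\delta\Big)\\
&\le28\,(D(Q\|P)+K)
\end{aligned}\tag{5}$$

So $\Lambda(Q)\le\sqrt{28}\,\tau(Q)$, and lemma 2 gives $G\le\sqrt{28}$.

All our lower bounds use the next lemma and the construction that follows it.

**Lemma 3 (Edmonds)** *For $U\subseteq V$ let $f(U)=\varphi(\sum_{v\in U}w_v)$, where $w_v\ge0$ and $\varphi$ is concave and nondecreasing with values in $[0,1]$. For every $y\in[0,1]^V$ there are numbers $\gamma_v\ge0$ with sum at most one such that*

$$f(\emptyset)+\sum_{v\in U}\gamma_v\le f(U)\ \text{ for all }U,\qquad f(\emptyset)+\sum_v\gamma_vy_v=\int_0^1f(\{v:y_v>\theta\})\,d\theta .$$

**Proof:** List the nodes in decreasing order of $y$. Let $\gamma_v$ be the increase in $f$ when $v$ is added to the set of its predecessors. By concavity, adding $v$ to a subset of its predecessors increases $f$ at least as much. Telescoping gives the inequality, with equality on initial segments. Each set $\{v:y_v>\theta\}$ is an initial segment, so integrating gives the equation. □

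We now show how to realize additive functions as classification errors. Label the root $+1$. Give the second child of each internal node the label opposite to that of its parent, and give every other child the label of its parent. The *pair at $v$* consists of two instances with opposite class labels. Both travel to $v$. One continues to the first child and the other to the second. After that, both always take the first child.

A pruning that does not contain $v$ predicts the same label for both instances and makes exactly one error on the pair. A pruning that contains $v$ predicts opposite labels, whatever it does below $v$. We can therefore choose the class labels so that splitting $v$ gives no errors on the pair, or so that it gives two. Call the pair *good* or *bad* accordingly. There is also a *neutral* instance that every pruning classifies correctly. It has class $+1$ and always takes the first child.

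For the lower bound in theorem 1, take a complete binary tree of depth $2h$ and $m=2^{6h}$. Let $A$ consist of the nodes of depth less than $h$, and let $Q=P_A$. Under the standard prior, $L$ is additive with nonnegative coefficients. So lemma 3, with $f=\min(1,\sigma)$ and $y=u$, gives an additive function $R\le\min(1,\sigma)$ with coefficients $\gamma_v\geq0$ and $E_QR=\Lambda(Q)$.

For large $h$ we have $R(V)\le1/2$. We can then form a sample from $\lfloor m\gamma_v\rfloor$ good pairs at each $v$, filled out with neutral instances. On this sample,

$$R(V)-R(T)-|V|/m\ \le\ \hat l(T)\ \le\ R(V)-R(T).$$

It follows that $B_1^*-\hat l(Q)\ge\Lambda(Q)-|V|/m$.

Here $D(Q\|P)=(2^h-1)\ln2$, $K=O(h)$, and $|V|/m=o(\tau(Q))$. For $j<h$, the level set is $A^j$ on an interval of length $2^{-j-1}$, and $L(A^j)=(2^{h+j+1}-1)\ln2$. Hence

$$\liminf_{h\to\infty}G\ \ge\ \sum_{j\ge0}2^{-j-1}\,2^{(j+1)/2}=1+\sqrt2 .$$

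This proves theorem 1. We close the section with two extensions of the upper bound.

First, let the concepts be all binary decision trees of depth at most $n$ built from $t$ tests and $k$ labels. Let the prior toss a fair coin at each node of depth less than $n$, and choose all tests and labels uniformly. Then (3) holds with $G=\sqrt{20\ln(4tk)}$.

To see this, identify a node by the sequence of tests and outcomes leading to it. Replace $Q$ by the top-down process that acts at each node according to the conditional distribution of $Q$ given that the node is present. This preserves the loss and, as in lemma 1, does not increase the divergence.

Now draw in advance the test that each node will use if it is split and the label it will use otherwise. What remains is a posterior on the prunings of a fixed tree. On average its loss is $\hat l(Q)$ and, by the chain rule, its divergence from the standard prior is at most $D(Q\|P)$. Apply (4) to it, use $L(T)\le(|T|+1)\ln(4tk)$ in (5), and average with Jensen's inequality.

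Second, let $e^*$ be the best guarantee given by the relative entropy form of (1), namely $\mathrm{kl}(\hat l(T)\|l(T))\le2\sigma(T)^2$ whenever $l(T)\ge\hat l(T)$. For $x\le y$ we have $\mathrm{kl}(x\|y)\ge(y-x)^2/(2y)$. So every pruning satisfies $\hat l(T)\ge e^*-2\sqrt{e^*}\min(1,\sigma(T))$. Averaging over level sets gives $e^*\le\hat l(Q)+2\sqrt{e^*}\Lambda(Q)$. If $\hat l(Q)\le e^*\le1/2$, then

$$\mathrm{kl}(\hat l(Q)\|e^*)\le\frac{(e^*-\hat l(Q))^2}{e^*(1-e^*)}\le8\Lambda(Q)^2 .$$

In this range, a single pruning therefore also matches Seeger's sharper PAC-Bayesian bound [23] up to a constant factor in the complexity term.

## 5 Proof of Theorem 2

In this section $c$ and $C$ denote positive constants that depend only on $\bar p$ and may change from line to line. The posterior $P_A$ is the branching distribution obtained by replacing $p_v$ with one on $A$. So $D(P_A\|P)=\sum_{v\in A}\ln(1/p_v)$.

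**Lemma 4** *There is a constant $C_0\ge1$, depending only on $\bar p$, such that every posterior $Q$ has prunings $A_0,A_1,\ldots$ satisfying the following.*

$$u_v\le C_0\max_i\,2^{-i}P_{A_i}(v\in T)\quad\text{for all }v\tag{6}$$

$$D(P_{A_i}\|P)\le C\,(i+1)\,2^{3i/2}\,D(Q\|P)\quad\text{for all }i\tag{7}$$

**Proof:** Let $\eta=\min(1,\frac12\ln(1/\bar p))$ and $q=\bar pe^\eta<1$. Call a node $a$ *boosted* if $u_a>0$ and the quantity $z_a=\ln(s_a/p_a)$ exceeds $\eta r_a^{1/4}$. Give the root a fictitious parent $\bot$ with $u_\bot=1$. For an ancestor $a$ of $v$, let $\pi(a,v)$ be the product of the split probabilities $p_w$ along the path from $a$ to $v$, excluding $a$ and including $v$.

Suppose $u_v>0$. Let $a$ be the last boosted node on the path to $v$, possibly $v$ itself, or $\bot$ if there is none. The nodes $w_1,\ldots,w_n$ after $a$ on this path are not boosted. Each has $s_{w_j}\le q$, so $r_{w_j}\le q^{j-1}$. With $C_0=\exp(1/(1-q^{1/4}))$ we get the following.

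$$u_v=u_a\prod_js_{w_j}\le u_a\,\pi(a,v)\exp\Big(\eta\sum_jq^{(j-1)/4}\Big)\le C_0\,u_a\,\pi(a,v)\tag{8}$$

Let $E_i$ be the set of boosted nodes $a$ with $u_a>2^{-i-1}$. Let $A_i$ consist of these nodes and their ancestors. In (8), choose $i$ with $2^{-i-1}<u_a\le2^{-i}$. Then $P_{A_i}(v\in T)\ge\pi(a,v)$, which proves (6).

For a boosted node $a$, let $a'$ be the preceding boosted node on its path, or $\bot$. Every boosted ancestor of a node in $E_i$ is also in $E_i$. So the segments from $a'$ to $a$, excluding $a'$, cover $A_i$ as $a$ ranges over $E_i$. Applying (8) to the parent of $a$ gives $C_0\,\pi(a',a)\ge r_ap_a=u_ae^{-z_a}$. Hence

$$D(P_{A_i}\|P)\le\sum_{a\in E_i}\Big(\ln\frac{C_0}{u_a}+z_a\Big)\le C(i+1)\sum_{a\in E_i}(1+z_a).\tag{9}$$

It remains to charge each boosted node to the divergence. We have $\mathrm{kl}(s\|p)\ge s\ln(s/p)+p-s$, and $e^{-z}\ge(2-z)/(2+z)$ for $z\ge0$. Since $z_a\ge\eta u_a^{1/4}$, we also have $z_a/(2+z_a)\ge\eta u_a^{1/4}/3$. These three facts give, in turn,

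$$r_a\,\mathrm{kl}(s_a\|p_a)\ \ge\ u_a(z_a-1+e^{-z_a})\ \ge\ u_a\frac{z_a^2}{2+z_a}\ \ge\ \frac{\eta^2}9\,u_a^{3/2}(1+z_a).$$

By lemma 1, $\sum_{a\in E_i}(1+z_a)\le C\,2^{3i/2}D(Q\|P)$. Together with (9) this proves (7). □

The description length $L$ need not be monotone in $T$, so we compare it with the following function.

$$M(T)=\sum_{v\in T}\ln\frac1{p_v}+\sum_{v\in T\cup\partial T}\ln\frac1{1-p_v}$$

We have $L\le M\le CL$, because $\ln\frac1{1-p_v}\le C\ln\frac1{p_v}$. Charging each term of the second sum to the parent node, and the root's term to the constant, shows that $M$ is additive with nonnegative coefficients. Let $f(T)$ be $\min(1,\sigma(T))$ with $M$ in place of $L$. Then $f$ is monotone and subadditive under unions. It has the form required in lemma 3, and $\min(1,\sigma)\le f\le C\min(1,\sigma)$.

Let $\alpha_i=C_02^{-i}$, and write $T^i_\theta$ for the level sets of $P_{A_i}$. By (6), $T_\theta$ is contained in the union of the sets $T^i_{\theta/\alpha_i}$ over those $i$ with $\alpha_i>\theta$. The index $i=0$ is always among them. Subadditivity, a change of variable, and (7) give the following.

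$$\begin{aligned}
\Lambda(Q)&\le\sum_i\alpha_i\int_0^1f(T^i_\theta)\,d\theta\\
&\le CH\sum_i2^{-i}\,\tau(P_{A_i})\\
&\le CH\,\tau(Q)\sum_i\sqrt{i+1}\;2^{-i/4}
\end{aligned}$$

The series converges, so lemma 2 gives $G\le CH$.

For the lower bound we allow (1) to use a different prior, since this will be needed in section 6.

**Lemma 5** *Let $\sigma$ and $B_1^*$ be defined from any prior on prunings. Let $R(T)=\gamma_0+\sum_{v\in T}\gamma_v$ satisfy $\sum_{v\in V}|\gamma_v|\le2$ and $0\le R\le\min(1,\sigma)$. There is a two-class problem such that, for each fixed $Q$,*

$$\forall^{2\delta}S\qquad B_1^*\ge\hat l(Q)+\tfrac1{64}E_QR-\tau(Q).$$

**Proof:** Use the good pair at $v$ if $\gamma_v\ge0$ and the bad pair otherwise. Give each of its two instances probability $|\gamma_v|/64$, and give the remaining probability to the neutral instance. Then every pruning has $l(T)\le1/16$, and $l(T)=l_0-R(T)/64$ for a constant $l_0<1$.

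By the multiplicative Chernoff bound, $\hat l(T)\le l(T)-x$ has probability at most $e^{-8mx^2}$. For $x=\sigma(T)/2$ this is $\delta$ times the prior probability of $T$. A union bound gives the following.

$$\forall^\delta S\ \ \forall T\qquad\hat l(T)+\sigma(T)\ \ge\ l(T)+\tfrac12\sigma(T)\ \ge\ l_0+\tfrac{31}{64}\sigma(T)\tag{10}$$

On this event $B_1^*\ge l_0=l(Q)+E_QR/64$. By Hoeffding's inequality, $l(Q)\ge\hat l(Q)-\tau(Q)$ with probability at least $1-\delta$. □

Now let $Q=P_A$, where $A$ attains $H$. Apply lemma 3 to $f$ with $y=u$, and divide the resulting function by a constant. We obtain a function $R$ as in lemma 5 with $E_QR\ge c\Lambda(Q)=cH\tau(Q)$. Therefore $1+G\ge cH$. Since $G\ge0$, this proves $1+G\asymp1+H$.

It remains to compare true error rates in this problem. With probability at least $1-\delta$ we have $\hat l(\emptyset)\le l(\emptyset)+\sigma(\emptyset)\le l_0+\sigma(\emptyset)$. Since $T^*$ minimizes (1), formula (10) then gives $\sigma(T^*)\le5\sigma(\emptyset)$. Hence

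$$l(T^*)\ge l_0-\sigma(\emptyset)\ge l_0-C\tau(Q).$$

On the other hand, (2) and the Hoeffding event in lemma 5 give

$$l(Q^*)\le B(Q^*)\le B(Q)\le l_0-(cH-2)\,\tau(Q).$$

We have used four events, each failing with probability at most $\delta$. Subtracting the two inequalities completes the proof.

## 6 Proof of Theorems 3 and 4

Suppose that every split probability is $p$ and that no node has more than $b$ children. Constants now depend on $b$ and on a lower bound for $\min(p,1-p)$. Define

$$W(A)=\frac1{\sqrt{|A|+K}}\sum_{j\ge0}p^j\sqrt{\min(m,|A^j|)}\,.$$

**Lemma 6** *We have $1+G\asymp1+\max_AW(A)$. The lower bound on $G$ remains true if (1) uses any branching prior $P'$.*

**Proof:** The level set of $P_A$ is $A^j$ for $p^{j+1}\le\theta<p^j$. We have $L(T)\le C(|T|+1)$ and $\tau(P_A)\asymp\sqrt{(|A|+K)/m}$. So $\Lambda(P_A)/\tau(P_A)\le C(1+W(A))$, and theorem 2 gives the upper bound.

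For the lower bound we reward the decisions that $P'$ considers unlikely. Let $U(T)$ consist of the nodes $v\in T$ with $p'_v\le1/2$ and the nodes $v\in\partial T$ with $p'_v>1/2$. Then $P'(T)\le2^{-|U(T)|}$. Apply lemma 3 with

$$f(U)=\min\Big(1,\sqrt{|U|/(4m)}\Big),\qquad y_v=P_A(v\in U(T)),$$

and let $R(T)=\sum_{v\in U(T)}\gamma_v$. The indicator of $v\in\partial T$ is the indicator that the parent of $v$ is in $T$ minus the indicator that $v$ is in $T$. At the root the first term is one. So $R$ is additive, and the absolute values of its coefficients sum to at most two. Also $R(T)\le f(U(T))$, which is at most the truncated penalty of $T$ under $P'$. Thus lemma 5 applies.

Every $v\in A^j\setminus A$ has $y_v\ge(1-p)p^j$. This gives the following.

$$E_{P_A}R=\int_0^1f(\{v:y_v>\theta\})\,d\theta\ \ge\ (1-p)^2\sum_{j\ge1}p^jf(A^j\setminus A)$$

Since $\sqrt{\min(m,|A^j|)}\le2\sqrt m\,f(A^j\setminus A)+\sqrt{|A|}$, lemma 5 yields $1+G\ge c\,(W(A)-\frac1{1-p})$. Together with $G\ge0$ this proves the lemma. □

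We now prove theorem 3. Since $|A^1|\le b|A|+1$, we have $|A^j|+1\le b^j(|A|+1)$. Therefore

$$W(A)\le\sum_{j\ge0}p^j\sqrt{\min(m/K,\ b^j)}\le C\sum_{j=0}^d(p\sqrt b)^j .$$

For the reverse inequality, let $A$ consist of the nodes of depth less than $h=\lceil\log_bK\rceil$. Then $|A|\le bK$. The tree has depth at least $h+d$, so $\min(m,|A^j|)\ge Kb^{j-1}$ for $0\le j\le d$. Hence $W(A)\ge c\sum_{j=0}^d(p\sqrt b)^j$. Theorem 3 now follows from lemma 6.

We turn to theorem 4. In every truncation and for every $m$ we have $W(A)\le\sum_jp^j\sqrt{\rho_j}$. For the empty pruning this follows by comparing $A^j$ with the corresponding set for the pruning that splits only the root. The series converges when $\rho p^2<1$, so the advantage is then bounded.

Conversely, suppose that the advantage is bounded. By lemma 6, $W(A)$ is bounded over all truncations, sample sizes and prunings. Fix an integer $J\ge1$. Given a finite pruning $A$, take $m=b^J(|A|+1)$ and a truncation deep enough that all nodes of $A^J$ are internal. There is a number $a_0$, depending on $J$, such that $K\le|A|$ whenever $|A|\ge a_0$. For such $A$ we have the following, with $C_1$ independent of $J$.

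$$\sum_{j=0}^Jp^j\sqrt{|A^j|}\le C_1\sqrt{|A|}\tag{11}$$

Write $x_j=p^j\sqrt{|A^j|}$. Applying (11) to $A^j$ in place of $A$ shows that $x_J\le C_1x_j$ for each $j\le J$. Summing over $j$ and applying (11) again gives $(J+1)x_J\le C_1^2x_0$. Choose $J$ with $J+1\ge2C_1^2$. Then

$$|A^J|\le\tfrac14\,p^{-2J}\,|A|\qquad\text{whenever }|A|\ge a_0 .$$

The tree is infinite, so every finite nonempty pruning $A$ is contained in one of size $\max(a_0,|A|)$. Iterating the last inequality therefore gives $\rho_{kJ}\le a_0(\frac14p^{-2J})^k$ for all $k$. Hence $\rho p^2\le4^{-1/J}<1$, which proves theorem 4.

## 7 Conclusion

The entropy of a posterior on prunings does not measure how much stochastic selection improves the guarantee. The level sets of the posterior have the same average loss, and their penalties can be far smaller than those of its typical draws. Under the standard prior on binary trees they lose only a constant factor. On $b$-ary trees the loss becomes unbounded exactly when $bp^2\ge1$, and no other branching prior for deterministic selection repairs it.

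The best constant in theorem 1 remains to be found. A second open question concerns averaging the predictions of prunings under a strictly convex loss. The loss of such an average is not the average of the losses, so the level set argument does not apply.
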